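# The closest vector problem over large alphabets and the threshold of stable encoders for lossy compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for a word of a sparse parity-check code that is close to a random string of bits. The symbols have $k$ bits and the coefficients of the checks are random. For every factor graph, we show that the mean optimal distortion is the value of a load-balancing problem, up to $O(\sqrt{\log k/k})$. We then consider stable encoders, whose output changes little when one source symbol is resampled. They may use unlimited preprocessing and violate a vanishing fraction of the checks. For random graphs of bounded degree with coefficients in $\mathrm{GL}_k(\mathbb F_2)$, we determine their best distortion when first the length and then $k$ tend to infinity. It is the value of a sequential version of the same load-balancing problem, and a greedy encoder approaches it in linear time after preprocessing. Two consequences also hold for coefficients in $\mathrm{GF}(2^k)$. Random regular cycle codes of positive rate approach the Shannon bound as $k$ grows, but stable encoders remain bounded away from it, although the code is not clustered. With check degrees at least two and $k\to\infty$, stable encoders on random cycle codes can approach the Shannon bound at a rate $R\in(0,1)$ if and only if $1/(1-R)$ is an integer and the degree profile converges to one explicit distribution.

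## I. INTRODUCTION

Given a linear code and a reference word, the Closest Vector Problem (CVP) asks for the nearest codeword. When the code is sparse and the reference word is random, CVP is both a model of constrained optimization and the encoding step of a lossy compressor.

Braunstein, Budzynski, Crotti and Ricci-Tersenghi [1] studied this problem with the cavity method. For binary variables, they observed that message passing degrades only near the point where the code itself breaks into clusters, and they asked how this relates to the overlap gap property. They also considered cycle codes over $\mathrm{GF}(q)$, in which each variable belongs to two checks. There the distortion improves with $q$, and they suggested that a glass transition might keep algorithms from following this improvement.

We determine how good the closest codeword is over large alphabets, and how much of this performance is available to stable algorithms. The obstruction turns out to be a weighted version of the core produced by leaf removal. The weights depend on the distortion of the output, so the obstruction can be present in a code that is well connected.

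### A. Compression

Let $h$ be the binary entropy and let $\varphi:[0,1]\to[0,\frac12]$ be its inverse, extended by $\varphi=\frac12$ on $[1,\infty)$. At rate $R$, the distortion of a uniform binary source is at least the Shannon bound $\varphi(1-R)$.

Our results make the following accounting exact. A check on $k$-bit symbols uses up $k$ bits of freedom, which its variables must supply. A variable that supplies $\ell k$ bits suffers distortion $\varphi(\ell)$. We call $\ell$ its *load*.

1. The closest codeword spreads the load as evenly as the graph allows (Theorem 1).
2. A greedy encoder fixes the variables in small blocks, so each check can only load the last block that it meets. On random graphs of bounded degree, it attains the cost of the best such schedule, up to an error that vanishes as $k\to\infty$ (Theorem 2).
3. For large $k$ and coefficients in $\mathrm{GL}_k(\mathbb F_2)$, no stable encoder does appreciably better, on any graph (Theorem 3). This is the main result. For coefficients in $\mathrm{GF}(2^k)$ we prove the lower bound only near the Shannon bound.
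4. For both kinds of coefficients, this gives an algorithmic gap for regular codes (Theorem 4) and a classification of the cycle-code ensembles on which stable encoders approach the Shannon bound (Theorem 5).

These results concern large $k$ and do not decide the binary case. Encoders may violate a small fraction of the checks. Finding the best schedule is a preprocessing step that depends only on the graph, and we do not claim that it is efficient.

### B. Relation with previous works

Compression with cycle codes over $\mathrm{GF}(q)$, with a few checks removed, was proposed in [2]. Its near-optimality was supported there by belief propagation estimates and simulations. Other codes are known to reach the Shannon bound: sparse codes under optimal encoding [3, 4], and polar codes with an efficient encoder [5]. Coefficients in the general linear group come from channel coding [6], and density evolution has been studied at large alphabet size [7]. Minimum-weight decoding of nonbinary cycle codes is NP-hard in the worst case [8].

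Lower bounds for stable algorithms usually rest on overlap gaps [9, 10]. Sharp thresholds are known for independent sets at large degree [11] and for Lipschitz algorithms in mean-field spin glasses [12]. Hardness for polynomials of degree $o(n)$ is developed in [13], and overlap gaps for MAX-XORSAT appear in [14]. In our setting the degrees stay fixed, and the algorithm may depend arbitrarily on the code.

Several ideas are borrowed. Balanced loads are due to Hajek [15]. Recording a solution whenever it has enough new coordinates, and excluding long records by a first moment, follows Wein [11]. Walks that avoid unstable steps appear in [10], and solution-dependent cores appear in work on frozen variables [16]. The profile in Theorem 5 is a relative of Luby's soliton distribution [17]. Appendix B uses the exploration process of Janson and Luczak [18].

### C. Relation between sparse basis and hardness

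As shown in [1], a code is connected by short jumps exactly when it has a sparse basis. A cycle code on a connected graph of diameter $O(\log n)$ has such a basis for every fixed $k$.

To see this, view the checks as vertices and the variables as edges, and take a breadth-first spanning tree. A value on one non-tree edge extends along two tree paths to a word that satisfies every check except the root. These words span all words with that property. At most $k$ of them suffice to correct the root check of the others. We obtain a binary basis of the code whose elements have $O(k\log n)$ nonzero symbols.

Random regular graphs of degree at least three have logarithmic diameter with high probability. Theorem 4 therefore gives a barrier inside the unclustered phase.

### D. Organization

Section II defines the model and the two load-balancing problems. Section III treats the optimal distortion. Section IV gives the greedy encoder, and Section V proves the matching lower bound. Section VI applies these results to regular codes and cycle codes. Two lemmas on random graphs are proved in the appendices.

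## II. DEFINITION OF THE MODEL AND LOAD BALANCING

### A. Definition of the model

Let $k\ge2$, $q=2^k$ and $\mathbb F=\mathbb F_2^k$. A factor graph $G=(V,F,E)$ is a simple bipartite graph with $n$ variables and $m\le n$ checks, none of the checks being isolated. Put $\alpha=m/n$ and $R=1-\alpha$. Each edge carries an invertible linear map $H_{ai}$ of $\mathbb F$, and
$$\mathcal C=\Big\{x\in\mathbb F^V:\ \sum_{i\in\partial a}H_{ai}x_i=0\ \text{ for all }a\in F\Big\}.$$
The labels $H_{ai}$ are independent, and we consider two laws.

- *Field labels* are multiplications by uniform nonzero elements of $\mathrm{GF}(q)$, written in any fixed basis. This is the setting of [1, 2].
- *Matrix labels* are uniform in $\mathrm{GL}_k(\mathbb F_2)$.

The source $y$ is uniform in $\mathbb F^V$. The distortion is $D(x,y)=|x+y|/(nk)$, where $|\cdot|$ counts nonzero bits.

For $B\subseteq V$, let $\partial B$ be the set of checks meeting $B$, and write $w(B)=\sum_{i\in B}w_i$. A check is *inside* $S$ if all its variables are in $S$. The letter $C$ denotes absolute constants. Both laws have the following property.

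**(P)** A fixed word with support $B$ satisfies each check of $\partial B$ with probability at most $1/(q-1)\le2/q$, independently over the checks.

### B. Random ensemble of instances

The ensemble $\mathbb G_n(\Lambda,P)$ is uniform over factor graphs with variable and check degree profiles $\Lambda$ and $P$. The profiles are fixed and finitely supported on the positive integers. This is the configuration model conditioned on simplicity, an event of probability bounded away from zero. We write w.h.p. for probability tending to one as $n\to\infty$. Appendix A proves the following standard property.

**Lemma 1.** For all $\Delta,\zeta>0$ there is $u>0$, independent of the profiles, such that w.h.p. the following holds for every set $X$ of at most $un$ nodes.

(a) If the average degree in $G$ of the nodes of $X$ is at most $\Delta$, then $X$ spans at most $(1+\zeta)|X|$ edges.

(b) If all these degrees are at most $\Delta$, deleting at most $2\zeta|X|+o(n)$ edges turns the graph spanned by $X$ into a forest.

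### C. Stable encoders

An *encoder* is any map $y\mapsto x(y)\in\mathbb F^V$, chosen with full knowledge of $G$ and $H$. It has *tolerance* $\eta$ if every output violates at most $\eta n$ checks. For $\eta\le\frac12$, storing these checks and their syndromes adds at most $\eta+h(\eta)/k$ to the rate.

Let $y'$ be obtained from $y$ by resampling one uniformly chosen symbol. The *sensitivity* of the encoder is
$$s=\frac1n\,\mathbb E\,\#\{i:\ x_i(y)\ne x_i(y')\}.$$
Stability means that $s$ is small, so one source symbol may affect $o(n)$ output symbols.

For bounded degrees, this covers any parallel message-passing rule, including reinforced belief propagation, run for a small multiple of $\log n$ rounds. It also covers polynomials of degree $o(n)$. Indeed, let $f(y)\in\mathbb R^{nk}$ have degree $d$ in the source bits, with $\mathbb E\|f\|^2=O(nk)$. The Fourier expansion gives $\mathbb E\|f(y)-f(y')\|^2\le(2d/n)\,\mathbb E\|f\|^2$. Rounding at independent uniform thresholds in $[-1,1]$ then gives mean sensitivity $O(k\sqrt{d/n})$. Gaussian elimination need not be stable.

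### D. Loads and schedules

Let each check distribute one unit of load among its variables, so as to minimize the sum of the squared loads. The resulting *balanced loads* $\ell_i^*$ are unique by strict convexity. Each check gives load only to its least loaded variables, since otherwise a small transfer would lower the sum. Define
$$\mathrm{OPT}(G)=\frac1n\sum_i\varphi(\ell_i^*).$$

A *$\delta$-schedule* consists of an ordered partition $V=B_0\cup B_1\cup\dots\cup B_L$ and a distribution of load. Let $F_j$ be the set of checks whose last block is $B_j$. We require that:

- $|B_j|\le\delta n$ for $j\ge1$;
- each check of $F_j$, $j\ge1$, distributes at most one unit among its variables in $B_j$;
- the total load that these checks leave undistributed is at most $\delta n$;
- each variable outside $B_0$ receives a load $\ell_i\le1$.

The block $B_0$ may have any size. Its variables will be set to zero, and we put $\ell_i=1$ on it. Define
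$$\mathrm{ALG}_\delta(G)=\min_{\delta\text{-schedules}}\ \frac1n\sum_i\varphi(\ell_i).$$
This quantity is nondecreasing as $\delta\downarrow0$. Neither OPT nor ALG involves the alphabet, the labels or the source.

We use Hall's theorem in its fractional and deficiency forms. We also use the fact that a bipartite graph with a fractional matching of value $v$ has a matching of size at least $v$.

## III. THE OPTIMAL DISTORTION

### A. Two estimates

Both lemmas hold for either kind of labels.

**Lemma 2.** Suppose each check distributes at most one unit among its variables, all loads satisfy $\ell_i\le1$, and the undistributed total is $\sigma n$. Then
$$\mathbb E_{H,y}\min_{x\in\mathcal C}D(x,y)\le\frac1n\sum_i\varphi(\ell_i)+\sqrt\sigma+C\sqrt{\frac{\log k}{k}}.$$

*Proof.* Let $E_i\subseteq\mathbb F$ be the Hamming ball of radius $\lceil k\varphi(\ell_i)\rceil$ around zero. It has at least $q^{\ell_i}/(k+1)$ elements. Draw $e,e'$ independently and uniformly from $\prod_iE_i$, and let $p(H)=\mathbb P(He=He'\mid H)$. Summing over the support $B$ of $e+e'$ and using (P),
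$$\mathbb E\,p(H)\le2^m(k+1)^n\sum_Bq^{-\ell(V\setminus B)-|\partial B|}\le(4k+4)^nq^{-m+\sigma n}.$$
The last step holds because checks outside $\partial B$ load only $V\setminus B$, so that $\ell(V\setminus B)\ge m-|\partial B|-\sigma n$.

The set $A=\mathcal C+\prod_iE_i$ contains at least $1/p(H)$ cosets of $\mathcal C$. Its measure is therefore $\mu\ge q^{-m}/p(H)$, and Jensen's inequality gives
$$\mathbb E\ln(1/\mu)\le n\ln(4k+4)+\sigma nk\ln2.$$
McDiarmid's inequality [19] states that a 1-Lipschitz function $f$ of $N$ independent bits satisfies $\mathbb P(f\le\mathbb Ef-r)\le e^{-2r^2/N}$. Hence the mean distance from $y$ to $A$ is at most $\sqrt{nk\ln(1/\mu)/2}$. Every point of $A$ is within $k\sum_i\varphi(\ell_i)+n$ bits of $\mathcal C$. Adding the two distances proves the lemma. ∎

**Lemma 3.** Let $H'$ be the square submatrix of $H$ on the nodes of a matching. Then $\mathbb E|\ker H'|\le2^n$.

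*Proof.* A set $B$ of matched variables meets at least $|B|$ matched checks and is the support of $(q-1)^{|B|}$ words. By (P), each $B$ contributes at most one to the expectation. ∎

### B. Statement and proof

**Theorem 1.** For every factor graph and either kind of labels,
$$\Big|\,\mathbb E_{H,y}\min_{x\in\mathcal C}D(x,y)-\mathrm{OPT}(G)\Big|\le C\sqrt{\frac{\log k}{k}}.$$

*Proof.* Let $B=\{i:\ell_i^*<1\}$. The checks of $\partial B$ give all their load to $B$. Setting $x=0$ outside $B$ and applying Lemma 2 to $B\cup\partial B$ proves the upper bound.

For the lower bound, let $x$ be a closest codeword. Put $d_i=\mathbb E|x_i+y_i|/k$ and $\lambda_i=\min(\ell_i^*,1)$. Consider a level set $S=\{i:\ell_i^*\ge\theta\}$. Every check that loads $S$ is inside $S$. So there is a matching of size at least $\lambda(S)$ between $S$ and the checks inside it.

By Lemma 3, the projection of $\mathcal C$ on $S$ has mean binary dimension at most $k(|S|-\lambda(S))+n$. This dimension bounds the mutual information $I(x_S;y_S\mid H)$, which is at least $k\sum_{i\in S}(1-h(d_i))$. Therefore
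$$\sum_{i\in S}\big(h(d_i)-\lambda_i\big)\ge-n/k.\tag{1}$$

Put $\lambda_i^-=\min(\lambda_i,1-1/k)$. Since $\varphi$ is convex and increasing on $[0,1]$,
$$d_i\ge\varphi(\lambda_i^-)+\varphi'(\lambda_i^-)\big(h(d_i)-\lambda_i\big).$$
The coefficient $\varphi'(\lambda_i^-)$ is nonnegative, nondecreasing in $\ell_i^*$, and $O(\sqrt k)$. It is thus a nonnegative combination of indicators of level sets, with total weight $O(\sqrt k)$. Sum over $i$, and use (1) together with $\varphi(\lambda_i)-\varphi(\lambda_i^-)=O(k^{-1/2})$. This gives $\frac1n\sum_id_i\ge\mathrm{OPT}(G)-O(k^{-1/2})$. ∎

## IV. A GREEDY ALGORITHM

**Theorem 2.** Fix $\Lambda,P$ and $\varepsilon>0$. For every sufficiently small fixed $\delta$, w.h.p. $G\sim\mathbb G_n(\Lambda,P)$ has the following property, for each $k$ and either kind of labels. There is an encoder that satisfies all checks outside a fixed set of at most $\varepsilon n$ checks, has sensitivity $O(1/n)$, and achieves
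$$\mathbb E_{H,y}D\le\mathrm{ALG}_\delta(G)+\varepsilon+C\sqrt{\frac{\log k}{k}}.$$
After preprocessing of $G$, it runs in time $O(n)$ for fixed $k,\varepsilon,\delta$.

*Proof.* Take an optimal $\delta$-schedule. Merge consecutive blocks other than $B_0$ to obtain at most $1/\delta+1$ blocks of size at most $2\delta n$. Each check still loads only its last block. Let $\Delta$ be the maximal degree and let $\zeta=\varepsilon/8$.

For small $\delta$, Lemma 1(b) turns each graph on $B_j\cup F_j$, $j\ge1$, into a forest. In these forests, repeatedly detach a minimal rooted subtree with at least $1/\zeta$ nodes. This leaves trees of at most $1+\Delta/\zeta$ nodes, and at most $6\zeta n+o(n)$ edges have been deleted in all. Discard every check incident to a deleted edge.

In each remaining tree, take a maximum matching and discard the unmatched checks. The distributed loads form a fractional matching, so this discards at most $\delta n$ further checks. Call what is left of a tree a *piece*. The linear map from the variables of a piece to its checks is onto. Indeed, its matched nodes span a forest with a perfect matching, and successively removing a leaf with its partner shows that the square submatrix is invertible.

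The encoder sets $x=0$ on $B_0$ and then treats $B_1,B_2,\dots$ in order. On each piece it chooses, by exhaustive search, the assignment closest to $y$ that satisfies the checks of the piece given the earlier blocks. The degrees, the piece sizes and the number of blocks are bounded. So the running time is linear, and each source symbol affects a bounded number of outputs.

Given $H$, the admissible assignments of a piece form a coset of a fixed kernel. This coset is independent of the source symbols on the piece. Its mean distance to those symbols is thus that of the kernel, which Lemma 2 bounds. Discarding checks only lowers the loads. By concavity, the terms $\sqrt\sigma$ contribute at most $\sqrt\delta\le\varepsilon$ in total. ∎

## V. OPTIMALITY OF THE GREEDY ALGORITHM

The lower bound has three ingredients. An output that beats every schedule has a large weighted core. If the encoder is stable, this core moves by small steps as the source is resampled. A first moment shows that it cannot do so for long.

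### A. Weighted cores

For $B\subseteq S\subseteq V$, let $c_S(B)$ be the number of checks inside $S$ that meet $B$. Given $\ell\in[0,1]^V$ and $\gamma>0$, call a nonempty $B\subseteq S$ *removable from $S$* if
$$|B|\le\gamma n\qquad\text{and}\qquad c_S(B)\le\ell(B)+\gamma|B|.$$
For $\ell\equiv1$ and $1/n\le\gamma<1$, a single variable is removable exactly when it has at most one check inside $S$. This is ordinary leaf removal.

Call $S$ *locked* if nothing is removable from it. A union of locked sets is locked, because
$$c_{S\cup S'}(B)\ge c_S(B\cap S)+c_{S'}(B\setminus S).$$
The largest locked set is the *core* $K_\gamma(\ell)$. It shrinks as $\gamma$ increases.

**Lemma 4.** If $\gamma\le\delta$, then
$$\mathrm{ALG}_\delta(G)\le\frac1n\sum_{i\notin K_\gamma(\ell)}\varphi(\ell_i)+\frac{|K_\gamma(\ell)|}{2n}.$$

*Proof.* Write $K=K_\gamma(\ell)$ and $w_i=\ell_i+\gamma$. Start from $S=V$. As long as $S\supsetneq K$, the set $S$ is not locked, and we remove from it an inclusion-minimal removable set $B$.

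This set avoids $K$. Indeed, $c_S(B)\ge c_K(B\cap K)+c_S(B\setminus K)$, so if $B$ met $K$ then $B\setminus K$ would be a smaller removable set.

Take any nonempty collection $A$ of the checks counted by $c_S(B)$, and let $U$ be the set of their variables in $B$. Minimality gives $c_S(B\setminus U)\ge w(B\setminus U)$. Hence
$$|A|\le c_S(B)-c_S(B\setminus U)\le w(U).$$
By Hall's theorem, the checks counted by $c_S(B)$ can each distribute a full unit in $B$, with loads at most $w_i$. Lowering these loads to at most $\ell_i$ leaves at most $\gamma|B|$ undistributed.

Take $B_0=K$ and list the removed sets in reverse order. This is a $\delta$-schedule with the stated bound on its cost. ∎

The core can jump when $\ell$ changes slightly. The next lemma shows that a small change of $\gamma$ absorbs such jumps.

**Lemma 5.** If $\|\ell-\ell'\|_1\le\theta^2n$, then $|K_{\gamma+\theta}(\ell)\setminus K_\gamma(\ell')|\le\theta n$.

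*Proof.* We may assume $\theta>0$. Let $S=K_{\gamma+\theta}(\ell)$ and $\Phi(X)=\ell'(X)+\gamma|X|-c_S(X)$. Among the sets $X\subseteq S$ with $|X|\le(\gamma+\theta)n$, take a largest maximizer of $\Phi$. Since $S$ is locked,
$$0\le\Phi(X)\le\ell'(X)-\ell(X)-\theta|X|\le\theta^2n-\theta|X|.$$
So $|X|\le\theta n$. For every nonempty $B\subseteq S\setminus X$ with $|B|\le\gamma n$, we then have $\Phi(X\cup B)<\Phi(X)$. Equivalently,
$$c_{S\setminus X}(B)=c_S(X\cup B)-c_S(X)>\ell'(B)+\gamma|B|.$$
Thus $S\setminus X\subseteq K_\gamma(\ell')$. ∎

### B. Chains of partial codewords

Fix $\delta\in(0,1)$ and put $\eta=\delta^2/64$. Let $T=\lceil32/\delta^2\rceil$ for matrix labels and $T=1$ for field labels. Let $y^0,\dots,y^{2T}$ be independent sources. For $e,v\in\mathbb F$ define
$$\psi(e)=h\big(\min\{|e|/k,\tfrac12\}\big),\qquad\psi_i(v)=\min_{0\le\mu\le2T}\psi(v+y_i^\mu).$$
Grouping the symbols by Hamming weight gives
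$$\sum_eq^{-\psi(e)}\le k+1,\qquad\sum_vq^{-\psi_i(v)}\le(2T+1)(k+1).\tag{2}$$

Consider a word $x^0\in\mathbb F^V$, followed by partial words $x^\tau\in\mathbb F^{S_\tau}$ with $S_\tau\subseteq V$ and $1\le\tau\le T$. The *list* of variable $i$ before step $\tau$ is defined as follows.

- For matrix labels, it is the binary span of those of $x_i^0,\dots,x_i^{\tau-1}$ that are defined.
- For field labels, it is $\{x_i^0\}$.

Let $N_\tau$ be the set of $i\in S_\tau$ for which $x_i^\tau$ is outside this list. The sequence is a *chain* if, for each $\tau\ge1$, the word $x^\tau$ violates at most $\eta n$ of the checks inside $S_\tau$, and
$$c_{S_\tau}(N_\tau)\ge\sum_{i\in N_\tau}\psi_i(x_i^\tau)+\frac{\delta^2n}{8}.\tag{3}$$
For field labels we also require that $x^0$ violates at most $\eta n$ checks, and that
$$\sum_i\psi(x_i^0+y_i^0)\le m+\eta n.\tag{4}$$

**Lemma 6.** Let $k\ge C\delta^{-4}$. For field labels, assume that $G$ has a matching covering all checks. With probability at least $1-2^{1-n}$ over $H$, the probability over the sources that a chain exists is at most $2^{-n}$.

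*Proof for matrix labels.* Fix the sources, a sequence satisfying (3), and a set of at most $\eta n$ exempted checks for each step. Before step $\tau$, reveal the restriction of each $H_{ai}$ to the current list of $i$. This determines which checks the earlier words satisfy.

The lists have at most $2^T\le q/2$ elements. For $i\in N_\tau$, the vector $H_{ai}x_i^\tau$ is therefore uniform on at least $q/2$ values, independently over the edges. By (3), step $\tau$ satisfies its required checks with conditional probability at most
$$2^n\,q^{-\delta^2n/16}\prod_{i\in N_\tau}q^{-\psi_i(x_i^\tau)}.$$

We now sum over all choices. There are $q^n$ choices for $x^0$, and at most $2^n$ exempted sets per step. At each step, a variable is either absent, or takes one of at most $2^T$ listed values, or takes a new value. By (2), a chain exists with probability at most
$$q^n\Big[4^n\big(1+2^T+(2T+1)(k+1)\big)^nq^{-\delta^2n/16}\Big]^T\le4^{-n}.$$
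Here we used $T\delta^2/16\ge2$ and the fact that $k$ exceeds a large multiple of $T^2$. Markov's inequality finishes this case.

*Proof for field labels.* By Lemma 3, $|\operatorname{Im}H|\ge4^{-n}q^m$ except with probability $2^{-n}$. We count chains on this event.

Condition on the differences $y^\mu+y^0$, which leaves $y^0$ uniform. Describe a chain by $S_1$, $N_1$, the two exempted sets, and the words $e=x^0+y^0$ on $V$ and $e'=x^1+y^0$ on $N_1$. Conditions (3) and (4) depend only on these data. By (2) and (4), there are at most $(k+1)^nq^{m+\eta n}$ choices for $e$.

On $S_1$, the word $x^0+x^1$ is determined by the data and has support $N_1$. It must satisfy all checks inside $S_1$ except the at most $2\eta n$ exempted ones. By (P) and (3), this has probability at most
$$2^nq^{(2\eta-\delta^2/8)n}\prod_{i\in N_1}q^{-\psi_i(x_i^1)}.$$
Given $H$, the syndrome of $e+y^0$ is uniform in $\operatorname{Im}H$. It vanishes outside its exempted set with probability at most $4^nq^{-m+\eta n}$.

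Summing with (2) gives $(Ck^2)^nq^{(4\eta-\delta^2/8)n}\le4^{-n}$, and Markov's inequality applies again. ∎

### C. Statement and proof

**Theorem 3.** Let $\delta\in(0,1)$, $\eta=\delta^2/64$ and $k\ge C\delta^{-4}$. Consider either of the following cases.

(a) The labels are matrix labels, $G$ is any factor graph, and $D_0=\mathrm{ALG}_\delta(G)-\delta$.

(b) The labels are field labels, $G$ has a matching covering all checks, and $D_0=\min\{\mathrm{ALG}_\delta(G)-\delta,\ \varphi(\alpha+\eta)\}$.

With probability at least $1-2^{1-n}$ over $H$, every encoder with tolerance $\eta$ and sensitivity $s$ satisfies
$$\mathbb P_y\big(D(x(y),y)\le D_0\big)\le C\delta^{-3}\sqrt{s+1/n}.$$

*Proof.* Fix labels satisfying the conclusion of Lemma 6, and fix an encoder. We will choose parameters $\gamma,b\in[\delta/2,\delta]$. Define
$$\ell_i(y)=\psi(x_i(y)+y_i),\qquad K(y)=K_\gamma(\ell(y)),$$
$$Z(y)=\{(i,x_i(y),y_i):i\in K(y)\},\qquad g(y)=\frac1n\sum_{i\in K(y)}\Big(\frac12-\frac{|x_i(y)+y_i|}{k}\Big)_+.$$
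Lemma 4 gives $\mathrm{ALG}_\delta(G)\le D(x(y),y)+g(y)$. Every source with $D\le D_0$ therefore belongs to $\Omega=\{y:g(y)\ge b\}$.

*Step 1: the core moves slowly.* Call a pair $(y,y')$ *open* if both words are in $\Omega$ and $|Z(y)\triangle Z(y')|\le\delta n/4$. For the random pair of Section II C, let $\beta$ be the probability that $y\in\Omega$ and the pair is not open.

Let $\theta^2n$ be the number of $i$ with $(x_i(y),y_i)\ne(x_i(y'),y_i')$, so that $\mathbb E\theta^2\le s+1/n$. Writing $\ell=\ell(y)$, Lemma 5 gives
$$|K(y)\setminus K(y')|\le\theta n+|K_\gamma(\ell)|-|K_{\gamma+\theta}(\ell)|.$$
Take $\gamma$ uniform in $[\delta/2,\delta]$. Since $|K_\gamma(\ell)|$ is monotone in $\gamma$, the right side has mean at most $3\theta n/\delta$. The same holds with $y$ and $y'$ exchanged. So $|Z(y)\triangle Z(y')|$ has mean at most $6\theta n/\delta+2\theta^2n\le8\theta n/\delta$.

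Take $b$ independently uniform in $[\delta/2,\delta]$. Since $|g(y)-g(y')|\le|Z(y)\triangle Z(y')|/(2n)$, the mean of $\beta$ is at most $5\,\mathbb E|Z(y)\triangle Z(y')|/(\delta n)$. We can therefore fix $\gamma$ and $b$ with
$$\beta\le40\,\delta^{-2}\sqrt{s+1/n}.\tag{5}$$

*Step 2: a walk on the sources.* Start from $y^0$ and perform $2T$ sweeps. In sweep $\mu$, go through $i=1,\dots,n$ and propose to replace the current $i$-th symbol by $y_i^\mu$. Accept the proposal exactly when the resulting pair is open.

Each step has a symmetric transition kernel, so the current source is always uniform. The walk never enters or leaves $\Omega$. If $r_\mu$ is the number of rejections in sweep $\mu$, it follows that
$$\mathbb E\big[r_\mu\mathbf 1_{y^0\in\Omega}\big]=\beta n.\tag{6}$$

Set $x^0=x(y^0)$ and maintain the lists of Section V B. Whenever at least $\delta n/4$ variables of the current core have values outside their lists, *record* this core and its values as the next pair $(S_\tau,x^\tau)$. Stop recording after $T$ records.

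Only open steps are taken, so each record has $\delta n/4\le|N_\tau|\le\delta n/2\le\gamma n$. The core is locked, and $\ell_i(y)\ge\psi_i(x_i(y))$ along the walk. Hence (3) holds.

Let $\mathcal E$ be the event $D(x^0,y^0)\le D_0$. In case (b), $\mathcal E$ implies (4), by concavity of $h$. In both cases, $T$ records on the event $\mathcal E$ form a chain.

*Step 3: most sweeps produce a record.* With the lists $\mathcal L_i$ as they are at the start of sweep $\mu$, put
$$\Xi_\mu=\frac1n\sum_i\max_{v\in\mathcal L_i}\Big(\frac12-\frac{|v+y_i^\mu|}{k}\Big)_+.$$
The lists have at most $2^{T+1}$ elements, and $y^\mu$ is independent of the past. The sub-Gaussian maximal inequality gives
$$\mathbb E[\Xi_\mu\mid y^0,\dots,y^{\mu-1}]\le\sqrt{\frac{\ln(2^{T+1}+1)}{2k}}\le\sqrt{T/k}.\tag{7}$$

Suppose that $\mathcal E$ holds and fewer than $T$ records are made. Then at least $T$ sweeps make no record. At the end of such a sweep, fewer than $\delta n/4$ core values are unlisted, and all but $r_\mu$ source symbols agree with $y^\mu$. Therefore
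$$\frac\delta2\le g\le\frac\delta8+\frac{r_\mu}{2n}+\Xi_\mu.$$
Summing over the sweeps and using (6) and (7),
$$\frac{3\delta T}{8}\,\mathbb P(\mathcal E,\text{ fewer than $T$ records})\le2T\Big(\frac\beta2+\mathbb P(\mathcal E)\sqrt{T/k}\Big).$$
For $k\ge C\delta^{-4}$, the probability on the left is at most $3\beta/\delta+\mathbb P(\mathcal E)/2$. Lemma 6 now gives $\mathbb P(\mathcal E)\le2^{1-n}+6\beta/\delta$, and (5) proves the theorem. ∎

The bound is concave in $s$, so it also holds for randomized encoders. If the variable degrees are at most $\Delta$, it applies as well to algorithms that only sometimes have few violations. Replace the output by zero when the number of violations exceeds a uniform threshold in $[\eta n/2,\eta n]$. This multiplies the mean sensitivity by at most $1+2\Delta/\eta$.

**Corollary (the threshold).** Let $D_\kappa(G,H)$ be the least mean distortion of an encoder whose tolerance and sensitivity are at most $\kappa$. For $G\sim\mathbb G_n(\Lambda,P)$ and matrix labels,
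$$\lim_{k\to\infty}\ \lim_{\kappa\downarrow0}\ \limsup_{n\to\infty}\ \mathbb E\,D_\kappa(G,H)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb E\,\mathrm{ALG}_\delta(G).$$

*Proof.* By Theorem 2, the inner limit on the left exceeds the right side by at most $C\sqrt{\log k/k}$. By Theorem 3, it is at least $\limsup_n\mathbb E\,\mathrm{ALG}_\delta(G)-\delta$ whenever $k\ge C\delta^{-4}$. ∎

## VI. REGULAR CODES AND CYCLE CODES

Everything in this section holds for both kinds of labels.

### A. A necessary condition for the Shannon bound

**Lemma 7.** Let $\alpha$ lie in a fixed compact subset of $(0,1)$, and let $G$ have a matching covering all checks. For every $\delta\in(0,1)$ there is $\kappa>0$, independent of $G$ and $k$, with the following property. Suppose that $k\ge C\delta^{-4}$, that $n\ge1/\kappa$, that $H$ satisfies the conclusion of Theorem 3, and that $D_\kappa(G,H)\le\varphi(\alpha)+\kappa$. Then
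$$|\partial U|\ge\alpha|U|-O(\sqrt\delta)\,n\qquad\text{for all }U\subseteq V.$$
Moreover, $|\partial U|=\alpha|U|+O(\sqrt\delta)\,n$ along a nested family that goes from $\emptyset$ to $V$ with increments $O(\sqrt\delta)\,n$.

*Proof.* If $\mathrm{ALG}_\delta(G)>\varphi(\alpha)+2\delta$, Theorem 3 gives
$$D_\kappa\ge\big(1-C\delta^{-3}\sqrt{2\kappa}\big)\min\{\varphi(\alpha)+\delta,\ \varphi(\alpha+\eta)\}.$$
This exceeds $\varphi(\alpha)+\kappa$ for small $\kappa$. So some $\delta$-schedule costs at most $\varphi(\alpha)+2\delta$.

Because of the matching, at most $|B_0|$ checks are inside $B_0$. Thus $\ell(V)\ge m-\delta n$. Since $\varphi''$ is bounded below by a positive constant on $(0,1)$, expanding around $\alpha$ gives $\sum_i|\ell_i-\alpha|=O(\sqrt\delta)\,n$. In particular $|B_0|=O(\sqrt\delta)\,n$.

For every $U$ we have $|\partial U|\ge\ell(U\setminus B_0)$. For $U=B_j\cup\dots\cup B_L$ with $j\ge1$, we also have $|\partial U|\le\ell(U)+\delta n$. These sets, with $\emptyset$ and $V$, form the required family. ∎

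### B. Regular codes

**Theorem 4.** Let all variables have degree $d_v$ and all checks have degree $d_c$, with $2\le d_v<d_c$. The mean optimal distortion is within $C\sqrt{\log k/k}$ of the Shannon bound $\varphi(d_v/d_c)$. For the random ensemble, there are $\kappa>0$ and $k_0$, depending only on the degrees, such that for every $k\ge k_0$, w.h.p.
$$D_\kappa(G,H)>\varphi(d_v/d_c)+\kappa.$$

*Proof.* Splitting each unit equally gives every variable the load $\alpha=d_v/d_c$. Theorem 1 then proves the first statement. This splitting also shows that some matching covers all checks.

The set $U\cup\partial U$ spans $d_v|U|\ge2|U|$ edges. Lemma 1(a), with $\zeta=(1-\alpha)/4$, therefore gives $u'>0$ such that
$$|\partial U|\ge(1-2\zeta)|U|=\tfrac{1+\alpha}{2}|U|\qquad\text{whenever }|U|\le u'n.$$
For small $\delta$, this rules out a member of the family in Lemma 7 with size close to $u'n/2$. ∎

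### C. Cycle codes that reach the Shannon bound

Now let every variable have degree two. Consider check profiles $P^{(j)}$, finitely supported on $\{2,3,\dots\}$, whose rates converge to $R\in(0,1)$. Call this sequence *stably optimal* if there are $k_j\to\infty$ and $\kappa_j\to0$ such that, for each $j$,
$$\limsup_{n\to\infty}\ \mathbb P\big(D_{\kappa_j}(G,H)\le\varphi(1-R)+\kappa_j\big)>0.$$

**Theorem 5.** The sequence is stably optimal if and only if $R=1-1/t$ for an integer $t\ge2$, and $P^{(j)}$ converges pointwise to
$$p_d=\frac{2t(t-1)}{d(d-1)(d-2)}\quad(d\ge t+1),\qquad p_d=0\quad(d\le t).\tag{8}$$
In that case, encoders with linear running time approach the bound w.h.p.

In particular, no fixed profile is stably optimal. This includes the concentrated profiles used in [1, 2].

*Proof of necessity.* View the checks as the vertices of a multigraph whose $n$ edges are the variables. Let $e(W)$ count the edges with both ends in $W$, and put $\rho=1/(1-R)$. Here $o(n)$ refers to the limit $n\to\infty$ followed by $j\to\infty$.

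All check degrees are at least two, so Hall's theorem gives a matching covering the checks. By Lemma 7, with probability not tending to zero,
$$e(W)\le\rho|W|+o(n)\qquad\text{for all }W\subseteq F.\tag{9}$$
Equality holds up to $o(n)$ along a nested family $\mathcal W$ that goes from $\emptyset$ to $F$ with increments $o(n)$. It consists of the sets $\partial U$ of that lemma.

Taking complements, every vertex set $Y$ meets at least $\rho|Y|-o(n)$ edges, with equality up to $o(n)$ when $F\setminus Y\in\mathcal W$. We may combine these facts with any property that holds w.h.p.

*Step 1: the degrees are tight.* Suppose that a fraction $v$ of the half-edges lie at vertices of degree above $\Delta$. There are at most $2n/\Delta$ such vertices, and w.h.p. they span $v^2n+o(n)$ edges. By (9), $v^2\le2\rho/\Delta+o(1)$.

So we may pass to a subsequence along which the degree seen from a random half-edge converges in law. Call the limit $(\pi_d)$. Then $P^{(j)}$ converges to $p_d=2\rho\pi_d/d$, and $\sum_d\pi_d/d=1/(2\rho)$. It suffices to identify every such limit.

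*Step 2: $\rho$ is an integer.* Let $d_0\ge2$ be the least degree with $\pi_{d_0}>0$, and fix $r$. By local convergence to a branching process, a positive fraction of the vertices start a path of $r$ vertices of degree $d_0$. Each such path meets a bounded number of others, so a linear number of them are disjoint. Their union $Y$ meets at most $(d_0-1+1/r)|Y|$ edges. Hence $\rho\le d_0-1$.

Conversely, take $F\setminus Y\in\mathcal W$ with $|Y|/n$ close to a small positive constant. The set $Y$ meets $\rho|Y|+o(n)$ edges, so its average degree is at most $3\rho$. Apply Lemma 1(a) to $Y$ together with the variables joining its vertices. It gives $2e(Y)\le(1+\zeta)(|Y|+e(Y))$. Since $Y$ meets at least $d_0|Y|-e(Y)$ edges, we get $\rho\ge d_0-\frac{1+\zeta}{1-\zeta}$ for every small $\zeta$.

Thus $\rho=d_0-1$ is an integer $t$, and $t\ge2$ because $R>0$.

*Step 3: the graph has almost no $(t+1)$-core.* The $(t+1)$-core is the largest subgraph of minimum degree at least $t+1$. Fix $c>0$. We show that, for large $j$, deleting at most $cn$ edges makes it empty.

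By (9) and Hall's theorem, all but $o(n)$ edges can be oriented so that each vertex has in-degree at most $t$. Delete the other edges. For $W\in\mathcal W$, the edges inside $W$ account for $t|W|-o(n)$ of its total in-degree. So only $o(n)$ edges enter $W$ from outside.

By Step 1, we can choose $\Delta$ so that at most $cn/4$ edges meet vertices of degree above $\Delta$. Delete these edges. Next, keep a bounded number of members of $\mathcal W$, including $\emptyset$ and $F$, with successive differences small enough for Lemma 1(b). Delete the $o(n)$ edges entering these members. By Lemma 1(b), deleting another $cn/4+o(n)$ edges makes each successive difference a forest.

The remaining orientation has no directed cycle. Every nonempty subgraph then has a sink, whose degree is at most $t$. So the $(t+1)$-core is empty.

*Step 4: the profile.* Define
$$f(z)=\sum_d\pi_d\,\mathbb P\big(\mathrm{Bin}(d-1,z)\ge t\big).\tag{10}$$
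Step 3 and Lemma 8 of Appendix B imply $f(z)\le z$ on $(0,1)$. On the other hand,
$$\int_0^1f(z)\,dz=\sum_d\pi_d\,\frac{d-t}{d}=\frac12.$$
By continuity, $f(z)=z$ everywhere. Differentiating (10) gives
$$\sum_{d\ge t+1}\pi_d\,t\binom{d-1}{t}(1-z)^{d-1-t}=z^{-(t-1)}=\sum_{d\ge t+1}\binom{d-3}{t-2}(1-z)^{d-1-t}.$$
Comparing coefficients yields $\pi_d=\frac{t-1}{(d-1)(d-2)}$, which is equivalent to (8).

*Proof of sufficiency.* The mean degrees converge to $2t$, so the degree laws seen from a half-edge converge to this $\pi$. Reading the last computation backwards gives $f(z)=z$.

Fix $\varepsilon>0$ and declare each vertex a *seed* independently with probability $\varepsilon$. Seeds are active from the start. In each round, a vertex becomes active if at least $t$ of its edges lead to vertices activated earlier.

On the limiting branching process, the probability that a vertex is activated from its descendants obeys
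$$z_0=\varepsilon,\qquad z_{r+1}=\varepsilon+(1-\varepsilon)f(z_r).$$
Thus $z_r=1-(1-\varepsilon)^{r+1}\to1$. By local convergence, for large $j$ and after a bounded number of rounds, w.h.p. at most $3\varepsilon m$ vertices are seeds or inactive. Discard these checks.

Every other check $a$ selects a set $B_a$ of $t$ edges leading to vertices activated before it. These sets are disjoint and cover all but $O(\varepsilon)n$ variables. Set the uncovered variables to zero.

Now treat the checks in reverse order of activation. When $a$ is reached, all its variables outside $B_a$ have been fixed. Choose on $B_a$ the assignment closest to $y$ that satisfies $a$. This takes linear time, and the sensitivity is $O(1/n)$.

As in Theorem 2, Lemma 2 bounds the mean distortion on $B_a$ by $\varphi(1/t)+C\sqrt{\log k/k}$. After averaging over $y$, the contributions of the sets $B_a$ depend on disjoint sets of labels, so their sum concentrates. Letting $\varepsilon\to0$ slowly with $j$, and $k_j\to\infty$, proves the theorem. ∎

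## VII. CONCLUSION

Over large alphabets, the optimal distortion of a sparse code is given by balancing loads on its graph. For random graphs with matrix labels, the distortion available to stable encoders is given by balancing the same loads sequentially. The difference comes from a core whose weights are set by the distortion, so connectedness of the code does not remove the barrier.

For the $\mathrm{GF}(q)$ cycle codes of [1, 2], regular graphs approach the Shannon bound under optimal encoding but not under stable encoding. Stable encoders approach it only at the rates $\frac12,\frac23,\frac34,\dots$, with one limiting profile at each rate.

Two questions remain open. The first is whether the exact threshold also holds for field labels, which lack the independence needed to exclude long chains. The second is what replaces the weighted core at small $q$.

## APPENDIX A: SPARSENESS OF SMALL SETS

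*Proof of Lemma 1.* Work in the configuration model, which has at most $2n$ nodes and at least $n$ edges. Take $u<1/\Delta$. A set of $x\le un$ nodes with at most $\Delta x$ half-edges spans at least $w$ edges with probability at most $2^{\Delta x}(\Delta x/n)^w$. So (a) fails with probability at most
$$\sum_{1\le x\le un}\Big[2e\,2^\Delta\Delta^{1+\zeta}(x/n)^\zeta\Big]^x,$$
which tends to zero if $u$ is small.

For (b), apply (a) to each component. A component with $v$ nodes becomes a tree after deleting at most $\zeta v+1$ edges. This is at most $2\zeta v$ if $v\ge1/\zeta$. The smaller components need at most one deletion per cycle of length below $1/\zeta$, and the expected number of such cycles in $G$ is bounded. ∎

## APPENDIX B: EFFECT OF DELETIONS ON THE CORE

**Lemma 8.** In the setting of (10), suppose that $f(z)>z$ for some $z\in(0,1)$. There is $c>0$ such that, for all large $j$, w.h.p. no deletion of at most $cn$ edges empties the $(t+1)$-core.

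*Proof.* Choose $z'>z$ with $z'^2<zf(z)$. In the configuration model, fix a set $X$ of at most $2cn$ half-edges, and condition on $X$ being paired within itself. The other $2N$ half-edges are then paired uniformly. Give them independent uniform marks in $[0,1]$.

Generate their pairing as follows. Without looking at the marks, take a half-edge at a vertex that has at most $t$ unpaired half-edges. Pair it with the other unpaired half-edge of largest mark. If the core is empty, such a vertex exists at every step. Otherwise, continue with an arbitrary half-edge when there is none.

Let $M$ be the mark of the partner at step $r=\lceil(1-z'^2)N\rceil$. After each step, the unpaired marks are independent and uniform below the last partner's mark. Hence
$$-\ln M=\sum_{i=0}^{r-1}\frac{E_i}{2N-1-2i},$$
where the $E_i$ are independent standard exponentials. The mean tends to $-\ln z'$. By a Chernoff bound, $M>z$ except with exponentially small probability.

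Call a half-edge *protected* if its mark is at most $z$ and its vertex has at least $t+1$ half-edges with marks at most $z$. If the core is empty and $M>z$, no protected half-edge is used in the first $r$ steps. There are then at most $2N-2r\le2nz'^2$ protected half-edges.

A vertex of degree $d$ not touched by $X$ has on average $dz\,\mathbb P(\mathrm{Bin}(d-1,z)\ge t)$ protected half-edges. Sum over such vertices of degree at most a large constant. For large $j$ and small $c$, the mean total exceeds $2nz'^2$ by a fixed multiple of $n$, because $zf(z)>z'^2$. By Hoeffding's inequality, the total exceeds $2nz'^2$ except with exponentially small probability.

The core is thus empty with conditional probability at most $e^{-c'n}$ for large $n$, where $c'>0$ does not depend on the small constant $c$. There are at most $2^{2nh(c)}$ choices of $X$. A union bound proves the lemma for small $c$. ∎
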